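# Can Zeroth-Order Projection-Free Methods Be Optimal for Both Oracles on Separable Non-Convex Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth convex problems, conditional gradient sliding is simultaneously optimal in gradient evaluations and linear oracle (LO) calls. We show that the analogous property fails for a basic non-convex class. The objective is a sum of $n$ smooth black-box losses, each applied to a known linear form, and the goal is a squared gradient mapping of at most $\epsilon$ over a compact convex set. With the smoothness of the sum and the diameter fixed, $\tilde O(n/\epsilon^{1/2})$ function queries suffice with $O(1/\epsilon^2)$ LO calls, and $\tilde O(n/\epsilon^{1/4})$ suffice with exponentially many. Both query bounds are optimal up to logarithms, for randomized algorithms on worst-case feasible sets, once $n$ is at least polylogarithmic in $1/\epsilon$. If the set is accessible only through its LO, every algorithm with at most $e^{cn}$ LO calls needs $\Omega(n/\epsilon^{1/2})$ queries. If the set is fully known, $\tilde\Omega(n/\epsilon^{1/4})$ queries are still necessary. The lower bounds hold for separable objectives, even when queries return derivatives.

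## 1. Introduction

We study the constrained finite-sum problem

$$\min_{\mathbf x\in\Omega}F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\phi_i(\langle\mathbf a_i,\mathbf x\rangle),\tag{1}$$

where $\Omega\subset\mathbb R^d$ is compact and convex, the vectors $\mathbf a_i$ are known, and the smooth non-convex losses $\phi_i$ are black boxes. Robust regression has this form. So does robust matrix completion, where each loss sees one entry and the objective is *separable*:

$$F(\mathbf x)=\sum_{i=1}^n F_i(x_i).\tag{2}$$

These are two of the three applications in Gao & Huang (2020). Their zeroth-order sliding method FZCGS, designed for general components, reaches squared gradient mapping $\epsilon$ with $O(n^{1/2}d/\epsilon)$ function queries and $O(1/\epsilon^2)$ LO calls. It builds on Qu et al. (2017). Knowing the $\mathbf a_i$ trivially removes the factor $d$. Our first question is how far the dependence on $\epsilon$ can be improved.

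For general components, the first-order rate $n^{1/2}/\epsilon$ is optimal in the unconstrained setting (Fang et al., 2018; Peng et al., 2026). Those lower bounds do not cover Eq. (1). Separable convex problems are well understood (Hochbaum & Shanthikumar, 1990). Without convexity, better rates are known in low dimension (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023). In our notation, the optimal rate on a square is $\tilde\Theta(\epsilon^{-1/4})$, and the exponents of these methods grow with the dimension. We show that for Eq. (1) the exponent $1/4$ is attainable in every dimension.

Our second question is whether the best query bound can be combined with a moderate number of LO calls. In the smooth convex case, sliding attains both optimal counts at once (Lan & Zhou, 2016). The LO lower bounds of Jaggi (2013), Lan (2013) and Grimmer & Liu (2026) are polynomial, and they show no conflict between the two oracles. We find an exponential conflict. Table 1 compares the bounds, and our contributions are as follows.

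- A tabulated version of sliding uses $\tilde O(n/\epsilon^{1/2})$ queries and $O(1/\epsilon^2)$ LO calls.
- A trapping method uses $\tilde O(n/\epsilon^{1/4})$ queries and exponentially many LO calls.
- Our main result is that this exponential cost is necessary. For $n\ge C\log(1/\epsilon)$ and a worst-case set given by its LO, $o(n/\epsilon^{1/2})$ queries force $e^{\Omega(n)}$ LO calls.
- For $n\ge\log^C(1/\epsilon)$, there is a known set on which $\tilde\Omega(n/\epsilon^{1/4})$ queries are necessary.

*Table 1. Oracle bounds for Eq. (1). Remark 1 discusses the smoothness constants.*

| Result | Function queries | LO calls |
|---|---|---|
| FZCGS (Gao & Huang, 2020) | $O(n^{1/2}d/\epsilon)$ | $O(1/\epsilon^2)$ |
| Theorem 1 | $\tilde O(n/\epsilon^{1/2})$ | $O(1/\epsilon^2)$ |
| Theorem 3 | $\Omega(n/\epsilon^{1/2})$ | at most $e^{cn}$ |
| Theorem 2 | $\tilde O(n/\epsilon^{1/4})$ | $(C/\epsilon)^d$ |
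| Theorem 4 | $\tilde\Omega(n/\epsilon^{1/4})$ | unlimited |

## 2. Preliminaries

**Assumption 1.** *Each $\phi_i:\mathbb R\to\mathbb R$ has a 1-Lipschitz derivative, each $\mathbf a_i$ is nonzero, and $\frac1n\sum_i\mathbf a_i\mathbf a_i^\top\preceq LI$.*

**Assumption 2.** *The set $\Omega$ has diameter at most $D$, and a point $\mathbf x_0\in\Omega$ is given.*

Then $F$ is $L$-smooth. A *separable instance* has $d=n$ and $\mathbf a_i=\sqrt{nL}\,\mathbf e_i$. Equivalently, it is Eq. (2) with $L$-smooth terms.

**Convergence Criterion.** Let $\Pi_\Omega$ be the Euclidean projection. Set

$$\gamma=\frac1{3L},\qquad \mathcal G(\mathbf x)=\frac{\mathbf x-\Pi_\Omega(\mathbf x-\gamma\nabla F(\mathbf x))}{\gamma},\qquad \kappa=\frac{LD}{\sqrt\epsilon}.$$

An *$\epsilon$-solution* is a possibly random point with $\mathbb E\|\mathcal G(\mathbf x)\|^2\le\epsilon$. We assume $\kappa\ge1$. Tildes hide powers of $\log(n\kappa)$.

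**Oracle Model.**

- The function query oracle (FQO) returns $f_i(\mathbf x)$ for a chosen $i$ and $\mathbf x\in\mathbb R^d$.
- The incremental first-order oracle (IFO) returns $\nabla f_i(\mathbf x)$.
- The LO returns a minimizer of $\langle\mathbf v,\cdot\rangle$ over $\Omega$. Its tie-breaking rule is part of the instance.

Algorithms may be randomized and may use unlimited computation. Unless stated otherwise, they learn about $\Omega$ only through the LO.

We use one published result. The procedure $\mathrm{condg}(\mathbf v,\mathbf x,\gamma,\eta)$ of Lan & Zhou (2016, Theorem 2.2(c)) makes $O(1+D^2/(\gamma\eta))$ LO calls and returns $\mathbf y\in\Omega$ with

$$\langle\mathbf v+(\mathbf y-\mathbf x)/\gamma,\ \mathbf y-\mathbf u\rangle\le\eta\qquad\text{for all }\mathbf u\in\Omega.\tag{3}$$

**Remark 1.** *Gao & Huang use the component smoothness $\max_i\|\mathbf a_i\|^2$. This is always a valid choice of $L$, so our upper bounds apply with their constant. In a separable instance the components $f_i$ are $nL$-smooth. Hence the factor $n$ in our lower bounds does not contradict their factor $n^{1/2}$.*

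## 3. Nearly Optimal Zeroth-Order Methods for Constrained Non-Convex Problems

We state the results here with proof sketches. Section 5 contains the complete proofs.

### 3.1. Tabulated Gradient Estimator

A *table* with center $\mathbf c$, radius $r$ and mesh $h\in(0,1]$ assigns to $\phi_i$ the nodes

$$\langle\mathbf a_i,\mathbf c\rangle+\sqrt L\,r\sinh(jh),\qquad j\in\mathbb Z.$$

Let $\hat\phi_i$ be the piecewise linear interpolant at these nodes, and $\hat\phi_i'$ its right derivative. Define

$$\hat F(\mathbf x)=\frac1n\sum_i\hat\phi_i(\langle\mathbf a_i,\mathbf x\rangle),\qquad \hat\nabla F(\mathbf x)=\frac1n\sum_i\hat\phi_i'(\langle\mathbf a_i,\mathbf x\rangle)\mathbf a_i.$$

By Lemma 1, $O(nh^{-1}\log 2n)$ queries determine both on the ball $\|\mathbf x-\mathbf c\|\le r$, where

$$|\hat F-F|\le3Lh^2r^2,\qquad\|\hat\nabla F-\nabla F\|\le3Lhr.\tag{4}$$

Our first method uses the gradient bound. The second uses the value bound, which is quadratic in $h$.

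### 3.2. Tabulated Conditional Gradient Sliding Method

**Algorithm 1** (Tabulated sliding)

1. Build the table $(\mathbf x_0,D,1/(18\kappa))$. Set $K=\lceil81\kappa^2\rceil$ and $\eta=\epsilon/(69L)$.
2. Set $\mathbf x_1=\mathrm{LO}(\hat\nabla F(\mathbf x_0))$.
3. For $k=1,\dots,K$, set $\mathbf x_{k+1}=\mathrm{condg}(\hat\nabla F(\mathbf x_k),\mathbf x_k,\gamma,\eta)$.
4. Return a uniformly random point among $\mathbf x_1,\dots,\mathbf x_K$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-solution with $O(n\kappa\log2n)$ FQO calls and $O(\kappa^4)$ LO calls.*

*Proof sketch.* One table gives every gradient to within $\sqrt\epsilon/6$, and the usual descent argument tolerates this error. □

### 3.3. Tabulated Trapping Method

**Algorithm 2** (Tabulated trapping)

1. Compute $\mathbf v_0=\hat\nabla F(\mathbf x_0)$ from the table $(\mathbf x_0,D,1/3)$.
2. Call the LO on a smallest $\frac{\epsilon}{12LD}$-net of the ball with center $\mathbf v_0$ and radius $5LD$. Let $P$ be the convex hull of $\mathbf x_0$ and the answers.
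3. Let $J$ be the least integer with $16^J\ge100\kappa$. Set $r_j=16D/8^j$, $h_j=2^j/(160\sqrt\kappa)$ and $\delta_j=(1-2^{-j})\sqrt\epsilon/8$.
4. For $j=0,\dots,J-1$, build the table $(\mathbf x_j,r_j,h_j)$ and choose
$$\mathbf x_{j+1}\in\arg\min\{\hat F(\mathbf y)+\delta_{j+1}\|\mathbf y-\mathbf x_j\|:\ \mathbf y\in P,\ \|\mathbf y-\mathbf x_j\|\le r_j\}.$$
5. Return $\mathbf x_J$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 returns an $\epsilon$-solution with $O(n\sqrt\kappa\log2n)$ FQO calls and at most $(11\kappa)^{2d}$ LO calls.*

*Proof sketch.* Each iterate approximately minimizes $F$ plus a small multiple of the distance to that iterate. This confines the next search to a smaller ball, and the table sizes decrease geometrically. □

The invariant is an approximate form of the variational principle of Ekeland (1974). Using such an invariant to trap a stationary point follows Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023). Algorithm 2 is not computationally efficient, and the next theorem shows that this is unavoidable.

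### 3.4. Lower Bound with a Limited Linear Oracle

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$ and $n\ge C\log\kappa$. Every randomized algorithm that makes at most $e^{cn}$ LO calls and at most $cn\kappa$ FQO or IFO calls fails to return an $\epsilon$-solution on some separable instance.*

*Proof sketch.* The feasible set encodes a valley with $\Theta(\kappa)$ stages, and only the last stage contains approximately stationary points. The exit of each stage points in a random direction. The LO conceals the exit until the algorithm knows a constant fraction of that direction. The losses push toward the exit, but each query reveals only one of its coordinates. Half of each direction never appears in the losses, which prevents skipping ahead. □

Embedding a hidden path in a continuous problem goes back to Hirsch et al. (1989) and Vavasis (1993). Hubáček & Yogev (2017) and Babichenko & Rubinstein (2021) developed it for potential functions. Hiding stages in random directions is also standard (Carmon et al., 2020). The new ingredient is a path that can only be followed by using both oracles at every stage.

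**Remark 2.** *Theorem 3 also holds if the $e^{cn}$ calls may be exact projections onto $\Omega$.*

### 3.5. Lower Bound with an Unlimited Linear Oracle

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge C$ and $n\ge\log^C\kappa$. There is a set $\Omega$, known to the algorithm, such that every randomized algorithm making at most $n\sqrt\kappa/\log^C\kappa$ FQO or IFO calls fails to return an $\epsilon$-solution on some separable instance over $\Omega$.*

*Proof sketch.* We take a path of length $\tilde\Theta(\sqrt\kappa)$ that is unpredictable at every scale, and split a certificate for each of its points into random shares. Univariate losses store the shares. A Fenchel–Young gap lets the feasible set read them without creating new stationary points. □

Unpredictable paths are due to Benjamini et al. (1998). Bubeck & Mikulincer (2020) used them for stationarity in the plane.

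**Corollary 1.** *Let $\kappa\ge C$ and $n\ge\log^C\kappa$. On separable instances, the optimal number of function queries is*

- *$\tilde\Theta(n\kappa)$ for every LO budget between $C\kappa^4$ and $e^{cn}$;*
- *$\tilde\Theta(n\sqrt\kappa)$ for every LO budget of at least $(11\kappa)^{2n}$.*

*Proof.* Combine Theorems 1 and 3 for the first claim, and Theorems 2 and 4 for the second. □

## 4. Conclusion

For Eq. (1), the $1/\epsilon$ query rate of FZCGS improves to $\epsilon^{-1/2}$ with the same order of LO calls. The information-theoretic limit is $\epsilon^{-1/4}$, but on worst-case sets every exponent below $1/2$ requires exponentially many LO calls. Our hard sets are specially constructed, so particular sets such as the nuclear-norm ball may admit better algorithms. We have not determined the corresponding trade-off for the Frank-Wolfe gap.

## 5. Supplemental Materials

Lemmas 1–4 are stated and proved in Section 5.5. A function is *$\rho$-weakly convex* if adding $\frac\rho2\|\cdot\|^2$ makes it convex. A point is *$\alpha$-stationary* for $\Phi$ on a convex set if the directional derivative (the *slope*) of $\Phi$ is at least $-\alpha$ in every feasible unit direction.

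Both lower bounds construct a function $\Phi=H+S$, with $H$ weakly convex and $S$ separable. Lemma 3 turns it into a separable instance in which $H$ determines $\Omega$ and $S$ determines the losses.

### 5.1. Proof of Theorem 1

By Eq. (4), the gradient error on $\Omega$ is at most $e=\sqrt\epsilon/6$. Let $\mathbf x_*$ minimize $F$ on $\Omega$. Smoothness gives

$$F(\mathbf x_1)-F(\mathbf x_*)\le\langle\nabla F(\mathbf x_0),\mathbf x_1-\mathbf x_*\rangle+LD^2\le eD+LD^2\le2LD^2.$$

Put $\mathbf d_k=\mathbf x_{k+1}-\mathbf x_k$. Eq. (3) with $\mathbf u=\mathbf x_k$ gives

$$F(\mathbf x_{k+1})-F(\mathbf x_k)\le\eta-\tfrac52L\|\mathbf d_k\|^2+e\|\mathbf d_k\|\le\eta+\frac{e^2}{2L}-2L\|\mathbf d_k\|^2.$$

Lemma 2 gives $\|\mathcal G(\mathbf x_k)\|^2\le27L^2\|\mathbf d_k\|^2+9L\eta+3e^2$. Summing over $k$,

$$\frac1K\sum_{k=1}^K\|\mathcal G(\mathbf x_k)\|^2\le\frac{27L^2D^2}{K}+23L\eta+10e^2\le\epsilon.$$

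The table costs $O(n\kappa\log2n)$ queries. Each of the $K$ calls to condg costs $O(\kappa^2)$ LO calls. □

### 5.2. Proof of Theorem 2

Let $E_j=16^{-j}D\sqrt\epsilon$. We claim that for $j\ge1$,

$$F(\mathbf y)\ge F(\mathbf x_j)-\delta_j\|\mathbf y-\mathbf x_j\|-E_j\qquad\text{for all }\mathbf y\in P.\tag{5}$$

Every minimizer of $F+\delta_{j+1}\|\cdot-\mathbf x_j\|$ on $P$ lies within $r_j$ of $\mathbf x_j$. For $j=0$ this holds because $r_0\ge D$. For $j\ge1$, the minimum is at most $F(\mathbf x_j)$, so Eq. (5) bounds the distance by $E_j/(\delta_{j+1}-\delta_j)=r_j$.

We have $h_j\le1$ and $6Lh_j^2r_j^2\le E_{j+1}$. By Eq. (4), $\mathbf x_{j+1}$ therefore minimizes $F+\delta_{j+1}\|\cdot-\mathbf x_j\|$ on $P$ to within $E_{j+1}$. The triangle inequality gives Eq. (5) for $j+1$.

Now let $\mathbf y=\Pi_P(\mathbf x_J-\gamma\nabla F(\mathbf x_J))$ and $s=\|\mathbf y-\mathbf x_J\|$. Smoothness and Eq. (5) give

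$$\tfrac52Ls^2\le F(\mathbf x_J)-F(\mathbf y)\le\frac{\sqrt\epsilon}{8}s+\frac{\epsilon}{100L},$$

so $Ls\le\sqrt\epsilon/10$.

The vector $\mathbf w=\nabla F(\mathbf x_J)+(\mathbf y-\mathbf x_J)/\gamma$ is within $5LD$ of $\mathbf v_0$. Let $\mathbf u'\in P$ be the LO answer at a net point nearest to $\mathbf w$. Then $\langle\mathbf w,\mathbf y-\mathbf u'\rangle\le0$, and $\langle\mathbf w,\mathbf u'-\mathbf u\rangle\le\epsilon/(12L)$ for all $\mathbf u\in\Omega$. So Eq. (3) holds with $\eta=\epsilon/(12L)$, and Lemma 2 gives $\|\mathcal G(\mathbf x_J)\|\le0.8\sqrt\epsilon$.

The net has at most $(1+120\kappa^2)^d$ points. The tables cost $O(n\log(2n)\sum_jh_j^{-1})=O(n\sqrt\kappa\log2n)$ queries. □

### 5.3. Proof of Theorem 3

Let $T\ge2$, let $m$ be the largest even integer with $3m+5\le n$, and put $\delta=c_0/T$. Here $c_0$ is a sufficiently small absolute constant. Until the last paragraph of this proof, constants in $O(\cdot)$ do not depend on $c_0$.

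**Variables and keys.** The variables are $z\in[0,1]$ and three *registers* $\mathbf y^{(0)},\mathbf y^{(1)},\mathbf y^{(2)}$. Each register lies in the ball of radius 2 about the origin in $\mathbb R^{m+1}$, with coordinates $0,\dots,m$. Register indices are taken modulo 3.

For $0\le t\le T$, draw independent uniform $\sigma_t\in\{\pm1\}^m$, and set

$$\mathbf k_t=(10\delta t,\ \sigma_t/\sqrt m),\qquad e_t=\|\mathbf y^{(t)}-\mathbf k_t\|,\qquad\mu_t=(1-4e_t)_+^2.$$

Then $1\le\|\mathbf k_t\|\le1.1$. Call these *keys* *separated* if their pairwise distances are at least $1.2$. By Hoeffding's inequality, this fails with probability at most $T^2e^{-\Omega(m)}$. For separated keys, each register has at most one index $t$ with $e_t\le1/4$. We also put $\mathbf k_{-1}=\mathbf k_{T+1}=0$.

For $1\le t\le T$, *stage* $t$ is the set $\mathcal M_t=\{e_{t-1}=e_t=0\}$. On it, register $t+1$ is free.

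**The function $H$.** Let $\|\mathbf y\|_\delta=(\|\mathbf y\|^2+\delta^2)^{1/2}$. Define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\min\{s_+/\delta,1\}$. Put

$$\begin{aligned}q_t(\mathbf y)&=\|\mathbf k_t\|-\|\mathbf y-\mathbf k_t\|-\|\mathbf y\|_\delta/200,\\U_t(\mathbf y)&=\|\mathbf y-\mathbf k_{t-2}\|+u_t,\\V_t(\mathbf y)&=\|\mathbf y\|_\delta-3\chi(q_{t+1}(\mathbf y))+v_t.\end{aligned}$$

The additive constants are

$$u_1=v_1=0,\qquad u_{t+1}=U_t(\mathbf k_{t+1}),\qquad v_{t+1}=V_t(\mathbf k_{t+1})-\|\mathbf k_{t-1}\|_\delta.$$

Thus $u_t$ and $v_t$ depend only on $\mathbf k_0,\dots,\mathbf k_t$. Both $U_t$ and $V_t$ are $O(1)$-Lipschitz and $O(T)$ in absolute value. The function $V_t$ will lead forward along the valley floor, while $U_t$ will lead backward along its rim.

Fix smooth functions $\omega_0,\omega_1,\omega_2:[0,1]\to[0,1]$ whose joint value is $(1,0,0)$ on $[0,0.1]$, $(0,1,0)$ on $[0.2,0.3]$, and $(0,0,1)$ at $1$. Set

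$$W_t(z,\mathbf y)=-2z^2+\delta\omega_1(z)U_t(\mathbf y)+\delta\omega_2(z)V_t(\mathbf y),\qquad w_t=W_t(z,\mathbf k_{t+1}).$$

For separated keys we have $q_{t+2}(\mathbf k_{t-1})<0$, so also $w_t=W_{t+1}(z,\mathbf k_{t-1})$. Write $W_t$ for $W_t(z,\mathbf y^{(t+1)})$, put $p=\mu_0\mu_1$, and define

$$H=z-2z(1-z)p+\delta\omega_0(z)(e_0+e_1)+Z,$$

$$Z=\sum_{t=1}^T\mu_{t-1}\mu_tW_t-\sum_{t=1}^{T-1}\mu_{t-1}\mu_t\mu_{t+1}w_t.$$

On $\mathcal M_t$, the neighbouring pair terms cancel the triple terms by the two formulas for $w_t$. Hence

$$Z=W_t\quad\text{on }\mathcal M_t.\tag{6}$$

**The function $S$.** Fix a smooth $b$ supported in $(-10,10)$, with $|b'|\le1$ and $b'=1$ on $[-4,4]$. Define

$$S=-\frac{\delta^2}{25m}\sum_{t=1}^T\sum_{i=1}^{m/2}\sigma_{t,i}\,b\Big(\frac{\sqrt m\,y^{(t)}_i+y^{(t-1)}_0}{\delta}-10(t-1)\Big).$$

Its gradient with respect to any one register has norm at most $\delta/25$. The second halves of the $\sigma_t$ do not appear in $S$.

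For $1\le i\le m/2$, replace the coordinate $y_i^{(t)}$ by $y_i^{(t)}+y_0^{(t-1)}/\sqrt m$. This linear map and its inverse have norm at most 2. In the new coordinates, $S$ is separable with $O(1)$-smooth terms. The bumps in each term have disjoint supports, so a query depends on at most one bit $\sigma_{t,i}$. We keep the original coordinates until Step 3.

**Step 1: for separated keys, $H$ is $O(1)$-Lipschitz and $O(1)$-weakly convex.**

Near any point, at most one $\mu_j$ per register is nonzero. So there is a $t\in\{1,\dots,T-1\}$ such that, near this point,

$$Z=\mu_t\big[w_t\nu+\mu_-(W_t-w_t)+\mu_+(W_{t+1}-w_t)\big],\tag{7}$$

where $\mu_\pm=\mu_{t\pm1}$ and $\nu=1-(1-\mu_-)(1-\mu_+)$.

We have $\omega_1,\omega_2\le100z^2$ and $e_j\le4(1-\mu_j)$. It follows that $w_t\le-\frac32z^2$ and

$$|W_t-w_t|\le O(\delta)z^2(1-\mu_+),\qquad|W_{t+1}-w_t|\le O(\delta)z^2(1-\mu_-).$$

Treating the $\mu_j$ in Eq. (7) as formal variables, and using $\nu\ge\mu_\pm$, we obtain

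$$\frac{\partial Z}{\partial\mu_t}\le-z^2\nu,\qquad\frac{\partial Z}{\partial\mu_\pm}\le-z^2\mu_t(1-\mu_\mp).\tag{8}$$

The functions $e_j$ and $-q_j$ are convex. By Lemma 4, $-\mu_j$ and $\delta V_j$ are $O(1)$-weakly convex.

Locally, $H$ is a smooth function of $z$ and of $O(1)$ of the functions $-\mu_j$, $e_j$, $\delta U_j$ and $\delta V_j$, with $O(1)$ first and second derivatives. Its partial derivatives in these functions are nonnegative, by Eq. (8) and the definition of $H$. Lemma 4 applies again. Convexity and the Lipschitz property are local on a convex set, so the claim follows.

**Step 2: for separated keys, every $\frac{\delta}{400}$-stationary point of $\Phi=H+S$ has $e_T=0$.**

Fix such a point, take $t$ as in Eq. (7), and put $M=\mu_t\nu$. Then

$$\partial_z\Phi=1-4zM-2(1-2z)p+O(c_0).\tag{9}$$

If $0<e_j<1/4$, moving register $j$ toward $\mathbf k_j$ increases $\mu_j$ at rate $8\sqrt{\mu_j}$. No other $\mu_i$ changes, and all other contributions to the slope are $O(\delta)$.

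*(a) If $z\le0.9$, then $z>0$ and $p<0.01$.* Suppose instead that $z=0$ or $p\ge0.01$. If $e_j>0$ for some $j\in\{0,1\}$, move register $j$ toward $\mathbf k_j$. For $z\le0.1$, the slope is at most $-\delta+\delta/25$. For $0.1<z\le0.9$, the term $-2z(1-z)p$ makes it at most $-\Omega(1)+O(\delta)$. Both contradict stationarity, so $e_0=e_1=0$ and $M=p=1$. Eq. (9) now gives $\partial_z\Phi=-1+O(c_0)$, again a contradiction.

*(b) We have $e_t=0$, and either $z=1$ or $z\in[0.24,0.3]$.* By (a), decreasing $z$ is feasible and $2(1-2z)p\le0.02$. Eq. (9) then gives $zM\ge0.24$. So $z,\mu_t,\nu\ge0.24$, and Eq. (8) forces $e_t=0$.

The larger of $\mu_-,\mu_+$ is at least $\nu/2\ge0.12$. If it is below 1, move its register toward its key. Eq. (8) shows that the smaller one is then $1-O(\delta)$. Thus

$$\max\{\mu_-,\mu_+\}=1\qquad\text{or}\qquad 0<e_{t-1},e_{t+1}\le O(\delta).\tag{10}$$

In both cases $M=1-O(\delta)$, and Eq. (9) becomes $(1-p)(1-4z)-p+O(c_0)$. This is below $-0.1$ for $z\ge0.3$, which proves (b).

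*(c) Slopes of $V_j$.* Let $j<T$ and $\mathbf y\ne\mathbf k_{j+1}$. Let $\mathbf v$ be the unit vector from $\mathbf y$ toward $\mathbf k_{j+1}$, and put $\vartheta=\chi'(q_{j+1}(\mathbf y))$. We have

$$\langle\mathbf y,\mathbf v\rangle\le\|\mathbf k_{j+1}\|-\|\mathbf y-\mathbf k_{j+1}\|=q_{j+1}(\mathbf y)+\|\mathbf y\|_\delta/200.$$

Since $\|\mathbf y\|_\delta\ge\max\{\delta,\|\mathbf y\|\}$, the slope of $\|\cdot\|_\delta$ along $\mathbf v$ is at most $\frac1{200}+\vartheta$. The slope of $q_{j+1}$ is at least $\frac{199}{200}$. Therefore

$$\partial_{\mathbf v}V_j(\mathbf y)\le\tfrac1{200}-\vartheta.\tag{11}$$

*(d) The point lies in a stage.* Otherwise the second case of Eq. (10) holds. If $z=1$, move register $t+1$ toward $\mathbf k_{t+1}$, where Eq. (11) applies to $V_t$ with $\vartheta=1$. If $z\le0.3$, move register $t-1$ toward $\mathbf k_{t-1}$, which decreases $U_{t+1}$ at unit rate. By Eq. (8), the increase of $\mu_\pm$ can only lower $H$. In both cases the slope of $\Phi$ is below $-\delta/2$, a contradiction.

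*(e) We have $z=1$.* Suppose $z\le0.3$, and let $\mathcal M_j$ be the first stage containing the point. By (a), $j\ge2$. The free register differs from $\mathbf k_{j-2}$, so move it toward $\mathbf k_{j-2}$. This does not decrease $p$, because $p=\mu_0$ on $\mathcal M_2$ and $p=0$ on later stages. By Eq. (6), the slope is at most $-\delta+\delta/25$, a contradiction.

*(f) The point lies in $\mathcal M_T$.* Let $\mathcal M_j$ be the last stage containing it, and suppose $j<T$. The free register $\mathbf y$ differs from $\mathbf k_{j+1}$. As a function of $\mathbf y$, we have $\Phi=-1+\delta V_j+S$. There are three cases.

- If $\vartheta\ge0.1$, the slope along $\mathbf v$ is at most $\delta(0.005-0.1+0.04)$.
- If $\vartheta<0.1$ and $\|\mathbf y\|\ge\delta$, the slope toward $0$ is at most $\delta(-0.7+0.3+0.04)$.
- If $\|\mathbf y\|<\delta$, at most $m/16$ coordinates have $\sqrt m|y_i|>4\delta$. Since $y_0^{(j)}=10\delta j$, every other $i\in\{1,\dots,m/2\}$ has $\partial S/\partial y_i=-\delta\sigma_{j+1,i}/(25\sqrt m)$. Also, $\mathbf v$ is within $O(c_0)$ of $(0,\sigma_{j+1}/\sqrt m)$. Hence
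$$\partial_{\mathbf v}S\le-\frac\delta{25}\Big(\frac12-\frac2{16}-O(c_0)\Big)\le-\frac\delta{100}.$$
With Eq. (11), this gives $\partial_{\mathbf v}\Phi\le-\delta/200$.

Each case contradicts stationarity. This completes Step 2.

**Step 3: every key must be read.**

Apply Lemma 3 in the new coordinates, with $\rho,R=O(1)$ and $\alpha=\delta/800$. By Step 2, every output with $\|\mathcal G\|^2\le2\epsilon$ has $e_T\le1/4$.

Consider an LO input $(\mathbf v,v')$, where $v'$ multiplies the extra coordinate $s$ in Eq. (13). If $v'\le0$, the oracle returns $(\xi,R)$, with $\xi$ a minimizer of $\langle\mathbf v,\cdot\rangle$ chosen independently of the keys. If $v'>0$, it returns $(\xi,\bar H(\xi))$, where $\xi$ is the unique minimizer of $\langle\mathbf v,\cdot\rangle+v'\bar H$.

Fix $t\in\{2,\dots,T\}$. Let $H_t$ be obtained from $H$ by setting $\mu_j=0$ for all $j\ge t$ and deleting the $\chi$ term from $V_{t-1}$. Then $H_t$ depends only on $\mathbf k_0,\dots,\mathbf k_{t-1}$, and $H_t(0)=H(0)$.

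Call a point *exposed* if $q_t(\mathbf y^{(t)})\ge0$, or if $e_j\le1/4$ for some $j\ge t$. Near an unexposed point, $H=H_t$. An unexposed LO answer computed from $H_t$ is thus a local minimizer of the true convex problem, so it is the true answer. The same reasoning applies to projections, which gives Remark 2.

Define a modified run in which LO answers are computed from $H_t$ and loss queries are answered truthfully. Stop this run before it exceeds $10^{-6}m$ queries to bits of $\sigma_t$. Given its history, the unread bits of $\sigma_t,\dots,\sigma_T$ are independent and uniform. Consider any one LO answer of this run, or its output.

- For $j\ge t$, the event $e_j\le1/4$ requires the register to have the correct sign on all but $m/16$ of the $m/2$ unread coordinates in the second half of $\sigma_j$. This has probability $e^{-\Omega(m)}$.
- The event $q_t(\mathbf y)\ge0$ implies $\langle\mathbf k_t,\mathbf y\rangle\ge\|\mathbf y\|_\delta/200$. The known part of $\mathbf k_t$ has norm at most $10c_0+10^{-3}\le1/400$. By Hoeffding's inequality, the unread part supplies the rest with probability $e^{-\Omega(m)}$.

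With $N$ LO calls, the modified run therefore meets an exposed point with probability at most $(N+1)Te^{-\Omega(m)}$. If it meets none and the keys are separated, it agrees with the true run until it stops.

Suppose the true run makes at most $10^{-6}m(T-1)$ queries. Then some $\sigma_t$ with $t\ge2$ receives at most $10^{-6}m$ of them. An output with $e_T\le1/4$ is exposed for this $t$. A union bound over $t$ shows that the keys are separated and the output has $\|\mathcal G\|^2\le2\epsilon$ with probability at most $(N+1)T^2e^{-\Omega(m)}$.

Finally, $17\rho R/\alpha=O(T)$, so we may take $T=\Theta(\kappa)$. For $N\le e^{cn}$ and $n\ge C\log\kappa$, the success probability conditional on separated keys is at most $1/2$. The reduction after Lemma 3 completes the proof. □

### 5.4. Proof of Theorem 4

Let $T=2^\lambda$ with $\lambda$ a large integer. Here "polylog" means at most a fixed power of $\lambda$.

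**Step 1: a hidden path.**

There are $k=\lambda(\lambda+1)$ *tapes*, with $\lambda$ tapes at each *level* $l=0,\dots,\lambda$. Each tape has cells $0,\dots,5T$.

For a tape $j$ of level $l$, let $o_j(0)=0$. For $1\le a\le T/2^l$, draw $o_j(a2^l)$ independently and uniformly from $\{0,\dots,2^l-1\}$. Interpolate linearly, and set

$$p_j(t)=4t+\lfloor o_j(t)\rfloor,\qquad t=0,\dots,T.$$

The increments of $p_j$ lie in $\{3,4,5\}$. Fill the cells with uniform $B$-bit strings, conditioned on

$$\bigoplus_{j=1}^k\mathrm{cell}(j,p_j(t))=\text{the binary code of }t,\qquad t=0,\dots,T.\tag{12}$$

A filling $\sigma$ is *good* if no other pair of a time and a position vector satisfies Eq. (12). A good filling determines its path. At any position vector off the path, the XOR is uniform. So $B=O(k\lambda)$ makes the filling good with probability at least $1/2$.

Say that time $t$ is *opened* once all $k$ of its cells have been read.

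*Claim. An algorithm that reads fewer than $T/65$ cells opens time $T$ with probability at most $2(\lambda+1)/T$.*

A *knot* $(l,a)$, with $a\ge1$, consists of the values $o_j(a2^l)$ on the tapes of level $l$. It *influences* the times with $|t-a2^l|<2^l$. Its *window* consists of the cells on these tapes within $3\cdot2^l$ of $4a2^l$. Every cell lies in at most two windows.

Call the knot *lucky* if two conditions hold. First, the earliest time to be opened among those it influences satisfies $|t-a2^l|\le2^{l-1}$. Second, at most $2^l/8$ window cells have been read at that moment.

We may generate the filling lazily. Each new cell receives a uniform string, unless it opens a time, in which case Eq. (12) determines it. Consider the modified run that ignores Eq. (12) for the times influenced by one fixed knot. This run is independent of the knot. It reads the same cells as the true run, up to and including the first opening of such a time.

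Condition on the other knots and on the first $\lfloor2^l/8\rfloor$ window cells read by the modified run. If $|t-a2^l|\le2^{l-1}$, the knot has weight at least $1/2$ in $o_j(t)$. So the $\lambda$ positions $p_j(t)$ of level $l$ are independent, and each takes any given value with probability at most $2/2^l$. The knot is therefore lucky with probability at most $(2^l+1)4^{-\lambda}$. Summing over knots gives at most $2(\lambda+1)/T$.

Suppose no knot is lucky. Follow the largest opened time, starting from 0. If it jumps from $t'$ to $t\ge t'+2$, choose $l$ with $2^{l+1}\le t-t'<2^{l+2}$, and take a level-$l$ knot nearest to $t$. All times influenced by this knot exceed $t'$, so $t$ is the first of them to be opened. More than $2^l/8>(t-t')/32$ cells of its window have thus been read.

Different jumps give different knots, and each jump of length one uses a read. Opening $T$ with $Q$ reads therefore requires $T\le64Q+Q$. This proves the claim.

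**Step 2: a potential that follows the path.**

For $\tau=t+s$ with $s\in[0,1]$, put

$$P_j(\tau)=4\tau+\lfloor o_j(t)\rfloor+(3s^2-2s^3)\big(\lfloor o_j(t+1)\rfloor-\lfloor o_j(t)\rfloor\big).$$

Then $P_j'\in[2.5,5.5]$ and $P_j'$ is $O(1)$-Lipschitz. On $Y=\{(\tau,\theta):0\le\tau\le T,\ 2\tau\le\theta_j\le6\tau\}$, define

$$\Psi_\sigma(\tau,\theta)=\frac\tau T-\Big(1+\frac{2\tau}T\Big)(1-\zeta^2)_+^2,\qquad\zeta=\|\theta-P(\tau)\|.$$

This function takes values in $[-2,1]$ and has polylog Lipschitz and smoothness constants.

Let $\alpha_1=c_1/(kT)$ with $c_1$ a small constant. Every $\alpha_1$-stationary point of $\Psi_\sigma$ has $\tau=T$ and $\zeta\le1/4$, for the following reasons.

- Suppose $\zeta>1/4$. Moving $\theta$ toward $P(\tau)$ shows that $(1-\zeta^2)_+\le\alpha_1$. The second term of $\Psi_\sigma$ then has gradient $O(\sqrt k\,\alpha_1)$. The point is not the origin, and the slope toward the origin is at most $-1/(7T\sqrt k)+O(\sqrt k\,\alpha_1)<-\alpha_1$.
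- Suppose $\zeta\le1/4$ and $\tau<T$. The direction $(1,P'(\tau))$ is feasible and has norm $O(\sqrt k)$. The derivative along it is at most $-1/(2T)$, which again contradicts stationarity.

The potential is also *local*. If two good fillings agree on the cells within distance 6 of $\theta_j$ on every tape $j$, they give the same value at $(\tau,\theta)$. Indeed, suppose $\zeta<1$ for one of them and $\tau\in[t,t+1]$. Its cells for times $t$ and $t+1$ are among the common cells, so goodness forces the same $P(\tau)$ for both. If $\zeta\ge1$ for both, both values are $\tau/T$.

**Step 3: storing the cells in univariate functions.**

Fix an integer constant $\ell$ and a smooth $b$ supported in $(-\ell/2,\ell/2)$, with $b'=1$ on $[-6,6]$ and $|b''|\le1/2$. A *row* $i$ specifies a tape $j(i)$, a bit position, and a residue modulo $\ell$. There are $N=kB\ell$ rows. Define

$$g_i(s)=\frac{s^2}2+\sum_a\pm\, b(s-a),$$

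where $a$ runs over the cells of tape $j(i)$ with that residue, and the sign encodes the specified bit of cell $a$.

Then $g_i''\in[\frac12,\frac32]$. Moreover, $g_i'$ is the identity outside the disjoint bump intervals, so it maps each of them onto itself. Consequently, one cell determines the value and derivative of $g_i$ at any point. The same holds for the convex conjugate $g_i^*$, which is 2-smooth.

Add variables $\mathbf u\in[-7T,7T]^N$, and let $\mathbf r_\sigma=(u_i-g_i'(\theta_{j(i)}))_i$. Fix a smooth nondecreasing $\pi$ that equals 0 on $[0,\frac12]$, equals 3 on $[1,\infty)$, and has $\pi'\le10$. Set

$$H=\frac1{100}\max_{\sigma'\text{ good}}\big\{\Psi_{\sigma'}(\tau,\theta)-\pi(\|\mathbf r_{\sigma'}\|)\big\}-\sum_i\theta_{j(i)}u_i,$$

$$S=\sum_i\big[g_i(\theta_{j(i)})+g_i^*(u_i)\big].$$

The function $H$ does not depend on the actual filling $\sigma$. It is polylog-weakly convex, as a maximum of polylog-smooth functions. The function $S$ is separable with polylog-smooth terms, and a query to one term reads at most $\ell$ cells. The diameter of the domain and the Lipschitz constants of $H$ and $S$ are at most $T\cdot\mathrm{polylog}$.

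Let $\sigma$ be good. When $\|\mathbf r_\sigma\|\le1/2$, the maximum in $H$ equals $\Psi_\sigma$. To see this, note that a filling with $\|\mathbf r_{\sigma'}\|\ge1$ contributes at most $-2$. Any other filling has $\|\mathbf r_\sigma-\mathbf r_{\sigma'}\|<2$, so it agrees with $\sigma$ on all cells within distance 6, and locality applies.

Now let $\alpha_0=\alpha_1/(250\sqrt N)$, and consider an $\alpha_0$-stationary point of $H+S$. Write $r=u-g_i'(\theta)$. The Fenchel–Young gap $g_i(\theta)+g_i^*(u)-\theta u$ has $\theta$-derivative $-r$. Its $u$-derivative has the sign of $r$ and magnitude at least $\frac23|r|$.

Moving $\mathbf u$ along $-\mathbf r_\sigma$ gives $\frac23\|\mathbf r_\sigma\|\le0.1+\alpha_0$, so $\|\mathbf r_\sigma\|<1/2$. The maximum is then locally equal to $\Psi_\sigma$, and the same move gives $\|\mathbf r_\sigma\|\le\frac32\alpha_0$.

Moving $(\tau,\theta)$ with $\mathbf u$ fixed now shows that $(\tau,\theta)$ is stationary for $\Psi_\sigma$ at level $100(1+\frac32\sqrt N)\alpha_0\le\alpha_1$. By Step 2, $\|\theta-p(T)\|\le1/4$.

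**Step 4: independent copies.**

Take $\nu=\lfloor(n-1)/(1+k+N)\rfloor$ blocks with independent good fillings, and add their functions on the product domain. Apply Lemma 3 with

$$\rho=\mathrm{polylog},\qquad R=\sqrt\nu\,T\cdot\mathrm{polylog},\qquad\alpha=\alpha_0\sqrt{\nu/2}.$$

The resulting $\Omega$ does not depend on the fillings. Also $17\rho R/\alpha\le T^2\cdot\mathrm{polylog}$, so we may take $T\ge\sqrt\kappa/\log^{O(1)}\kappa$.

Consider an algorithm with at most $\nu T/(800\ell)$ queries, and suppose its output has $\|\mathcal G\|^2\le2\epsilon$. The output is within $\alpha$ of an $\alpha$-stationary point. We count blocks as follows.

- At least $\nu/2$ blocks of that point are $\alpha_0$-stationary. Otherwise, the sum of unit descent directions in the remaining blocks would violate $\alpha$-stationarity.
- At most $64\alpha^2\le\nu/8$ blocks of the output are at distance $1/8$ or more from that point.
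- At most $\nu/8$ blocks have more than $T/100$ cells read.

So at least $\nu/4$ blocks are *cheaply solved*: at most $T/100$ of their cells were read, and rounding the output's $\theta$ gives $p(T)$.

Fix one block and simulate the others. If this block is cheaply solved, $k$ further reads open time $T$. By the claim in Step 1, this has probability at most $4(\lambda+1)/T\le1/8$, even conditional on goodness. By Markov's inequality, $\nu/4$ blocks are cheaply solved with probability at most $1/2$.

Finally, $\nu T/(800\ell)\ge n\sqrt\kappa/\log^C\kappa$ for a large enough $C$. The reduction after Lemma 3 completes the proof. □

### 5.5. Important Lemmas

**Lemma 1.** *Under Assumption 1, Eq. (4) holds on the ball $\|\mathbf x-\mathbf c\|\le r$. Moreover, $O(nh^{-1}\log2n)$ function queries determine $\hat F$ and $\hat\nabla F$ on this ball.*

*Proof.* Let $t_i=\langle\mathbf a_i,\mathbf x-\mathbf c\rangle$, so that $\frac1n\sum_it_i^2\le Lr^2$. In particular $|t_i|\le\sqrt{nL}\,r$, so only the nodes with $|j|\le1+h^{-1}\operatorname{arsinh}\sqrt n$ are needed.

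Since $\cosh(u\pm h)\le3\cosh u$, the grid interval containing $\langle\mathbf a_i,\mathbf x\rangle$ has length $l_i\le3h(Lr^2+t_i^2)^{1/2}$. Hence $\frac1n\sum_il_i^2\le18Lh^2r^2$.

Linear interpolation has value error at most $l_i^2/8$ and derivative error at most $l_i/2$. By Assumption 1, $\|\frac1n\sum_i\beta_i\mathbf a_i\|^2\le\frac Ln\sum_i\beta_i^2$ for all scalars $\beta_i$. Both bounds follow. □

**Lemma 2.** *If $\mathbf y\in\Omega$ satisfies Eq. (3), then*
$$\|\mathcal G(\mathbf x)\|\le3L\|\mathbf y-\mathbf x\|+\sqrt{3L\eta}+\|\mathbf v-\nabla F(\mathbf x)\|.$$

*Proof.* Let $\mathbf u=\Pi_\Omega(\mathbf x-\gamma\mathbf v)$. Adding Eq. (3) to the optimality condition of $\mathbf u$ gives $\|\mathbf y-\mathbf u\|^2\le\gamma\eta$. The claim follows because projection is nonexpansive. □

**Lemma 3.** *Let $\rho\ge1$ and $0<\alpha\le\rho R$. Let $X\subset\mathbb R^{n-1}$ be compact and convex, contain $0$, and have diameter at most $R$. Suppose that $S$ is separable with $\rho$-smooth terms, $H+\frac\rho2\|\cdot\|^2$ is strictly convex on $X$, and $H$ is $\rho R$-Lipschitz on $X$. Define*

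$$\begin{aligned}\bar H(\xi)&=\frac{H(\xi)-H(0)+\frac\rho2\|\xi\|^2}{2\rho R},\\\Omega&=\{(\xi,s):\xi\in X,\ \bar H(\xi)\le s\le R\},\\F(\xi,s)&=S(\xi)-\tfrac\rho2\|\xi\|^2+2\rho Rs.\end{aligned}\tag{13}$$

*This is a separable instance with $\mathbf x_0=0$, $L=2\rho$ and $D=3R$. For $\epsilon=\alpha^2/8$, it has $\kappa\le17\rho R/\alpha$. If $\|\mathcal G(\xi,s)\|^2\le2\epsilon$, then $\xi$ is within $\alpha$ of an $\alpha$-stationary point of $\Phi=H+S$ on $X$.*

*Proof.* The function $\bar H$ is convex and 1-Lipschitz, with $\bar H(0)=0$. This gives the stated parameters.

Let $\mathbf x=(\xi,s)$ and $\mathbf x^+=(\xi^+,s^+)=\mathbf x-\gamma\mathcal G(\mathbf x)$, so that $\|\mathbf x^+-\mathbf x\|\le\alpha$. Optimality of the projection and smoothness give

$$\langle\nabla F(\mathbf x^+),\mathbf y-\mathbf x^+\rangle\ge-\tfrac43\|\mathcal G(\mathbf x)\|\,\|\mathbf y-\mathbf x^+\|\ge-\tfrac23\alpha\|\mathbf y-\mathbf x^+\|$$

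for all $\mathbf y\in\Omega$. Since $\partial_sF=2\rho R>\alpha$, we must have $s^+=\bar H(\xi^+)$.

For $\mathbf y=(\xi',\bar H(\xi'))$, we have $\|\mathbf y-\mathbf x^+\|\le\sqrt2\|\xi'-\xi^+\|$. Therefore

$$\Phi(\xi')-\Phi(\xi^+)=F(\mathbf y)-F(\mathbf x^+)\ge-\alpha\|\xi'-\xi^+\|-L\|\xi'-\xi^+\|^2.$$

So $\xi^+$ is $\alpha$-stationary. □

*Reduction.* Unused coordinates can be fixed at zero. Replacing $(F,\Omega)$ by $(\beta F(\cdot/r),r\Omega)$ matches any prescribed $L$ and $\epsilon$ and preserves $\kappa$. The rescaled set has diameter at most $D$ whenever $17\rho R/\alpha\le LD/\sqrt\epsilon$. For a lower bound, it then suffices to give a distribution of such instances on which the output has $\|\mathcal G\|^2\le2\epsilon$ with probability at most $1/2$. Some instance then has $\mathbb E\|\mathcal G\|^2>\epsilon$.

**Lemma 4.** *Let $q=(q_1,\dots,q_r)$, where $r=O(1)$ and each $q_i$ is $O(1)$-Lipschitz and $O(1)$-weakly convex on a convex set $X$. Let $\Gamma$ have an $O(1)$-bounded and $O(1)$-Lipschitz gradient on a convex set containing $q(X)$. Suppose that $\partial_i\Gamma\ge0$ on $q(X)$ whenever $q_i$ is not affine. Then $\Gamma\circ q$ is $O(1)$-Lipschitz and $O(1)$-weakly convex on $X$.*

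*Proof.* The Lipschitz bound is immediate. For $\xi,\xi'\in X$,

$$\Gamma(q(\xi'))\ge\Gamma(q(\xi))+\sum_i\partial_i\Gamma(q(\xi))\big(q_i(\xi')-q_i(\xi)\big)-O(\|\xi'-\xi\|^2).$$

The right side is $O(1)$-weakly convex in $\xi'$, and equality holds at $\xi'=\xi$. So $\Gamma\circ q$ is a supremum of $O(1)$-weakly convex functions. □
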